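# A Short Proof of the Cell-wise Certificate for Data-based Nonlinear Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** Modares, Kiumarsi and Modares recently gave conditions, computable from data, under which an interpolated controller makes a polytope contractive. Their discrete-time system has unknown coefficients, a constant input matrix and a known twice continuously differentiable dictionary, and their main theorem concerns the disturbance-free case. This paper proves that theorem in full from a single identity: each node constraint is expanded about the current state, and the expansions are averaged. The expansion is classical. It removes the convexification step, the second-order test for convexity and Jensen's inequality from the proof. The same identity gives the single-gain and input-constrained certificates and, for disturbances with a known bound, the robust certificate with a margin no larger than the original. It also shows that curvature needs to be bounded only in directions pointing to the vertices of a cell. A single-cell example satisfies this weaker condition although the original conditions are infeasible on that cell.

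**Index Terms—** Safe control, data-driven control, nonlinear systems, contractive sets.

## I. Introduction

A safety guarantee must cover every state in a set, so a practical certificate has to reduce it to finitely many conditions. For polytopes [2], established reductions include 1) interpolating inputs chosen at the vertices, for linear systems [3], 2) writing nonlinear dynamics as a difference of convex functions [4], and 3) approximating the dynamics by disturbed affine systems on simplices [5].

These methods need a model. Direct data-driven methods work instead with linear combinations of recorded transitions [6]. They have been developed for polyhedral invariance of linear systems [7] and for systems with a known nonlinear dictionary [8].

Modares, Kiumarsi and Modares [1] combine the two lines of work. They cover a polytope by cells, assign an input to every node, and give each cell and facet a matrix that compensates for negative curvature, in the spirit of the αBB method [9]. Their Theorem 3 is taken here as their main theorem, since it contains their Theorem 2 and produces their headline numerical results. Its proof, the only one known to me, derives the closed-loop matrices, builds a compensated function, proves that function convex, and applies Jensen's inequality. Their Theorem 2, Corollary 1 and Theorem 4 have separate proofs.

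This paper proves Theorem 3 of [1] without passing through convexity. The weighted average of the node constraints is shown to *equal* the next value of the facet function plus two nonnegative terms. The other three results, and the extensions in Remarks 11 and 13 of [1] for the interpolated controller, follow from the same identity. The Lipschitz-based certificates of [1] are separate results and are not treated. The only outside result used is Taylor's formula.

The device behind the identity is not new. Expanding about the evaluation point, so that the weights cancel the linear terms, is the multipoint Taylor formula of Ciarlet and Wagschal [10]. It is standard in interpolation error analysis; see [11] and, in the form used here, [12, Sec. 8.2]. In one variable, the resulting remainder in Jensen's inequality goes back to Hölder [13]. The contribution is to apply the device directly to the certificate, which shortens the proof and weakens its curvature hypothesis.

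**Notations and Definitions.** Vector inequalities are entrywise, and $E\succeq0$ means that $E$ is symmetric positive semidefinite. Write $\|d\|_E^2=d^\top Ed$. The $i$th row of $F$ is $F_{i,:}$, the $k$th column of $G$ is $G_{:,k}$, and $\mathbf 1$ is the all-ones vector. The successor of a state $x$ is $x^+$. Taylor's formula is used in Lagrange's form: if $h$ is $C^2$, then
$$h(x+d)=h(x)+\nabla h(x)^\top d+\tfrac12 d^\top\nabla^2h(x+\tau d)\,d\quad\text{for some }\tau\in(0,1).$$

**Definition 1.** Given $\lambda\in(0,1]$, a set $\mathcal S$ is *$\lambda$-contractive* for a closed loop if $x^+\in\lambda\mathcal S$ for every $x\in\mathcal S$ and every admissible disturbance.

## II. Problem Formulation

### A. Problem Setup

The system in [1] is $x^+=A_1x+A_2S(x)+Bu+w$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $S(x)\in\mathbb R^N$. Let $A_s$ be the Jacobian of $S$ at the origin, and put $Q(x)=S(x)-A_sx$ and $\bar A=[\,A_1+A_2A_s\ \ A_2\,]$. Then
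$$x^+=\bar A\begin{bmatrix}x\\Q(x)\end{bmatrix}+Bu+w.\tag{1}$$

**Assumption 1.** The map $Q$ is known and $C^2$. The constant matrices $\bar A$ and $B$ are unknown.

**Assumption 2.** The set $\mathcal S=\{x:Fx\le g\}$ is bounded, with $F\in\mathbb R^{s\times n}$ and $g\ge0$.

An experiment of length $T$ gives matrices $U_0$, $X_0$ and $X_1$, whose columns are $u(t)$, $x(t)$ and $x(t+1)$ for $t=0,\dots,T-1$. The unmeasured disturbances $w(t)$ form $W_0$. If $V_0$ has columns $[x(t);Q(x(t))]$, then
$$X_1=\bar AV_0+BU_0+W_0.\tag{2}$$

Let $\mathcal S$ be a finite union of polytopes $\mathcal C_c$, called cells. The vertices of $\mathcal C_c$, called nodes, are $x_\ell$ for $\ell\in\mathcal J_c$. Put $q_\ell=Q(x_\ell)$, and fix any reference point $\bar x_c\in\mathbb R^n$ for each cell.

The controller is specified by vectors $v_\ell\in\mathbb R^T$ and a matrix $G\in\mathbb R^{T\times N}$, denoted $g_\ell$ and $G_{K,2}$ in [1], such that
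$$V_0v_\ell=\begin{bmatrix}x_\ell\\0\end{bmatrix}\ \text{ for all }\ell,\qquad V_0G=\begin{bmatrix}0\\I_N\end{bmatrix}.\tag{3}$$
At a state $x\in\mathcal S$, choose any cell $\mathcal C_c\ni x$ and any weights $\theta_\ell$, $\ell\in\mathcal J_c$, with
$$\theta_\ell\ge0,\qquad\sum_\ell\theta_\ell=1,\qquad\sum_\ell\theta_\ell x_\ell=x.\tag{4}$$
The input is
$$u(x)=\sum_\ell\theta_\ell\,U_0v_\ell+U_0G\,Q(x).\tag{5}$$

**Problem 1.** Give conditions on $v_\ell$ and $G$, free of $\bar A$ and $B$, under which (5) makes $\mathcal S$ $\lambda$-contractive for every choice of cell and weights.

**Remark 1.** The setting of [1] also assumes stabilizability and a rank condition on $V_0$. These bear on whether a certificate exists, and are not needed to show that it is valid.

### B. Data-based Representation of One Transition

The following observation is the usual superposition argument of [6], [8], applied to one vector.

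**Lemma 1.** Let (3)–(5) hold, and put $v=\sum_\ell\theta_\ell v_\ell+GQ(x)$. Then
$$u(x)=U_0v,\qquad x^+=X_1v+(w-W_0v).$$

*Proof:* The first equation is (5). By (3) and (4), $V_0v=[x;Q(x)]$. Multiply (2) by $v$ and compare with (1). ∎

## III. Data-based Safety Certificates from One Identity

Throughout, $\lambda\in(0,1]$ and $h_i(z)=F_{i,:}X_1G\,Q(z)$.

### A. Systems without Disturbances

The first assertion below is Theorem 3 of [1]. That paper also minimizes a cost over the constraints. The statement here covers every feasible point, and hence every minimizer.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $w\equiv0$ both in the experiment and in closed loop. Suppose that $v_\ell$, $G$ and symmetric matrices $E_{c,i}$ satisfy (3) and, for every cell $c$ and facet $i$,
$$F_{i,:}X_1(v_\ell+Gq_\ell)+\tfrac12\|x_\ell-\bar x_c\|^2_{E_{c,i}}\le\lambda g_i\qquad\forall\ell\in\mathcal J_c,\tag{6a}$$
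$$\nabla^2h_i(z)+E_{c,i}\succeq0\qquad\forall z\in\mathcal C_c,\tag{6b}$$
$$E_{c,i}\succeq0.\tag{6c}$$
Then (5) makes $\mathcal S$ $\lambda$-contractive, for every choice of cell and weights. The conclusion remains true if (6b) is weakened to
$$(x_\ell-z)^\top\big(\nabla^2h_i(z)+E_{c,i}\big)(x_\ell-z)\ge0\qquad\forall z\in\mathcal C_c,\ \forall\ell\in\mathcal J_c.\tag{7}$$

*Proof:* See Appendix. ∎

The next two statements recover Theorem 2, Corollary 1 and Remark 13 of [1].

**Corollary 1.** Let Assumptions 1 and 2 hold, with $w\equiv0$ as above. Suppose that $V_0[\,G_1\ \ G\,]=I$ and that, for every $i$, some $\varepsilon_i\ge0$ satisfies $\nabla^2h_i+\varepsilon_iI\succeq0$ on $\mathcal S$ and
$$F_{i,:}X_1(G_1x_\ell+Gq_\ell)+\tfrac12\varepsilon_i\|x_\ell\|_2^2\le\lambda g_i$$
at every vertex $x_\ell$ of $\mathcal S$. Then $u=U_0G_1x+U_0GQ(x)$ makes $\mathcal S$ $\lambda$-contractive. If also $g>0$ and $Q(0)=0$, then $V(x)=\max_iF_{i,:}x/g_i$ is positive definite and $V(x^+)\le\lambda V(x)$ on $\mathcal S$.

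*Proof:* See Appendix. ∎

**Corollary 2.** Let Assumptions 1 and 2 hold, let $f^\top u\le b$ be an input constraint, and put $\psi=f^\top U_0GQ$. Suppose that each cell has a matrix $\Gamma_c\succeq0$ with $\nabla^2\psi+\Gamma_c\succeq0$ on $\mathcal C_c$ and
$$f^\top U_0(v_\ell+Gq_\ell)+\tfrac12\|x_\ell-\bar x_c\|^2_{\Gamma_c}\le b\qquad\forall\ell\in\mathcal J_c.$$
Then (5) satisfies $f^\top u(x)\le b$ on $\mathcal S$.

*Proof:* See Appendix. ∎

### B. Systems with Bounded Disturbances

Put $\bar q_k=\max_{z\in\mathcal S}|Q_k(z)|$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\|w\|_\infty\le h_w$ both in the experiment and in closed loop. Define
$$\mu_{i,\ell}=h_w\|F_{i,:}\|_1\Big(1+\|v_\ell\|_1+\sum_k\bar q_k\|G_{:,k}\|_1\Big).$$
Suppose that (3), (6c) and either (6b) or (7) hold, and that (6a) holds with right-hand side $\lambda g_i-\mu_{i,\ell}$. Then (5) makes $\mathcal S$ $\lambda$-contractive.

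*Proof:* See Appendix. ∎

**Remark 2.** The margin in [1] is $h_w\|F_{i,:}\|_1\big(1+\sqrt T(\xi^{(1)}+\xi^{(2)})\big)$, where $\xi^{(1)}\ge\max_\ell\|v_\ell\|_2$ and $\xi^{(2)}\ge\sum_k\bar q_k\|G_{:,k}\|_2$. It is at least $\mu_{i,\ell}$, because $\|\cdot\|_1\le\sqrt T\|\cdot\|_2$ on $\mathbb R^T$. Theorem 2 therefore contains the robust cell-wise certificate in Remark 11 of [1]. With one cell, $v_\ell=G_1x_\ell$, $\bar x_1=0$ and $E_{1,i}=\varepsilon_iI$, it also contains Theorem 4 of [1].

### C. Discussion

*1) Comparison of the proofs.* The proof of Theorem 3 in [1] has six steps:

1. Identify the products $X_1v_\ell$ and $X_1G$ with closed-loop quantities.
2. Assemble the closed loop from them.
3. Define a compensated function on each cell.
4. Prove it convex by the second-order test.
5. Apply Jensen's inequality.
6. Discard the compensation and average the node constraints.

Lemma 1 replaces the first two steps, and one averaged expansion, equation (9), replaces the other four. Each of (6a), (6b) and (6c) then controls exactly one term of that equation.

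The original proof is not long, and the saving is in steps and prerequisites. Under (6b), equation (9) contains the classical Taylor proof of the required case of Jensen's inequality, so the work done by steps 4 and 5 is carried out in full.

*2) The role of convexity.* The expansion sees the Hessian only along the segments from the state to the nodes, which is why (7) suffices. Vertex bounds under convexity in selected directions are familiar from the theory of edge-concave functions [14]. Like (6b), condition (7) is linear in the decision variables for each $z$. No computational advantage is claimed for it.

## IV. Illustrative Example

This example shows that (7) is strictly weaker than (6b) for a given cover, even when the controller and the slacks are free.

*a) System description.* Take $Q(z)=2z_2^2+2z_3^2-z_1^2$ and
$$x^+=\tfrac13Q(x)\mathbf 1+Bu,\qquad B=\begin{bmatrix}1&0\\-1&1\\0&-1\end{bmatrix}.$$
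Let $\mathcal S$ be the tetrahedron with vertices
$$y_1=(1,1,1),\quad y_2=(1,-1,-1),\quad y_3=(-1,1,-1),\quad y_4=(-1,-1,1).$$
Thus $F_{i,:}=-y_i^\top$, $g=\mathbf 1$, and $Q(y_\ell)=3$ for every $\ell$. Use the single cell $\mathcal S$ and $\lambda=1$, and write $E_i=E_{1,i}$.

*b) Data collection.* Take $T=6$, $x(0)=0$, $u(0)=(2,1)$, $u(2)=(1,0)$, and all other inputs zero. Then $x(2)=0$, so the columns of $V_0$ at $t=0,2$ vanish, while the inputs at those times are independent. The remaining columns are
$$(2,-1,-1,0),\quad(1,-1,0,1),\quad\tfrac13(1,1,1,1),\quad\tfrac1{27}(3,3,3,1),$$
which are also independent. Hence $[V_0;U_0]$ is invertible.

*c) Feasibility with (7).* Choose $v_\ell$ and $G$ satisfying (3) with $U_0v_\ell=0$ and $U_0G=0$. By (2), $X_1v_\ell=0$ and $X_1G=\frac13\mathbf 1$. Thus $h_1=-Q$, and $h_i=Q/3$ for $i\ge2$. Take $\bar x_1=0$.

For $i=1$, let $E_1=\operatorname{diag}(0,4,4)$. Then $\nabla^2h_1+E_1=\operatorname{diag}(2,0,0)\succeq0$, and (6a) reads $-3+4\le1$.

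For $i\ge2$, let $E_i=0$. Then (6a) reads $1\le1$, and (7) requires $Q(y_\ell-z)\ge0$ for $z\in\mathcal S$. Changing the signs of two coordinates preserves $Q$ and $\mathcal S$, and such changes carry $y_1$ to every other vertex. It therefore suffices to treat $\ell=1$. For a convex combination $z=\sum_k\theta_ky_k$,
$$d=y_1-z=2(\theta_3+\theta_4,\ \theta_2+\theta_4,\ \theta_2+\theta_3).$$
So $0\le d_1\le d_2+d_3$, which gives $d_1^2\le2d_2^2+2d_3^2$, that is, $Q(d)\ge0$. Theorem 1 certifies $\mathcal S$, although three of the four compensated functions are saddles.

*d) Infeasibility with (6b).* Suppose that (3) and (6a)–(6c) hold for some reference point $\bar x_1$. Since $\mathbf 1^\top B=0$, the row $\mathbf 1^\top X_1$ equals the last row of $V_0$. Hence $\mathbf 1^\top X_1v_\ell=0$ and $\mathbf 1^\top X_1G=1$.

The rows $F_{2,:},F_{3,:},F_{4,:}$ sum to $\mathbf 1^\top$. Adding (6a) over these facets, with $E=E_2+E_3+E_4\succeq0$, gives
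$$3+\tfrac12\|y_\ell-\bar x_1\|_E^2\le3\qquad\text{for every }\ell.$$
Thus $E(y_\ell-\bar x_1)=0$ for every $\ell$. These vectors span $\mathbb R^3$, so $E=0$. Adding (6b) over the same facets now gives $\nabla^2Q\succeq0$, which is false.

## V. Conclusion

The cell-wise certificate of [1] follows from one averaged Taylor expansion, as do its single-gain, input-constrained and bounded-disturbance forms. The proof needs no convexity of the compensated functions, and the example shows that on a fixed cover this admits certificates which the matrix condition excludes. Finding an efficient way to impose (7) is left open.

## VI. Appendix

*Proof of Theorem 1:* Fix a state $x$, a cell $c$, weights $\theta_\ell$ and a facet $i$. Write $a=F_{i,:}X_1$, $h=aGQ$, $E=E_{c,i}$ and $d_\ell=x_\ell-x$. Let $\beta_\ell=av_\ell+h(x_\ell)+\frac12\|x_\ell-\bar x_c\|_E^2$ be the left side of (6a). Expanding it about $x$ gives
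$$\beta_\ell=av_\ell+h(x)+\tfrac12\|x-\bar x_c\|_E^2+p^\top d_\ell+\tfrac12d_\ell^\top\big(\nabla^2h(\zeta_\ell)+E\big)d_\ell,\tag{8}$$
where $\zeta_\ell=x+\tau_\ell d_\ell\in\mathcal C_c$ with $0<\tau_\ell<1$, and $p=\nabla h(x)+E(x-\bar x_c)$ does not depend on $\ell$. By (4), $\sum_\ell\theta_\ell d_\ell=0$. Averaging (8), with $v$ as in Lemma 1, therefore yields
$$\boxed{\ \sum_\ell\theta_\ell\beta_\ell=av+\tfrac12\|x-\bar x_c\|_E^2+\tfrac12\sum_\ell\theta_\ell\,d_\ell^\top\big(\nabla^2h(\zeta_\ell)+E\big)d_\ell\ }\tag{9}$$
The left side is at most $\lambda g_i$ by (6a). On the right, the second term is nonnegative by (6c). The third is nonnegative by (6b), or by (7) because $x_\ell-\zeta_\ell=(1-\tau_\ell)d_\ell$. The first equals $F_{i,:}x^+$ by Lemma 1. Hence $F_{i,:}x^+\le\lambda g_i$ for every $i$. ∎

Identity (9) holds for any row $a$, with $h=aGQ$. Its derivation does not require that $w=0$ or that the nodes be vertices. The remaining proofs use it in this form.

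*Proof of Corollary 1:* Apply Theorem 1 with one cell, $v_\ell=G_1x_\ell$, $\bar x_1=0$ and $E_{1,i}=\varepsilon_iI$. By (4), the controller (5) is the stated one for every choice of weights.

Now let $g>0$ and $Q(0)=0$. At $x=0$ we have $V(x)=0$ and $x^+=0$. If $x\ne0$, then $V(x)>0$, since otherwise $\mathcal S$ would contain the ray through $x$. For such $x\in\mathcal S$, the point $x/V(x)$ lies in $\mathcal S$. So $x$ is a convex combination of the vertices, with total weight $V(x)$, and of the origin. Treat the origin as an extra node with $v_0=0$, so that $\beta_0=0$. Then (9) and Lemma 1 give $F_{i,:}x^+\le V(x)\lambda g_i$ for every $i$. ∎

*Proof of Corollary 2:* Use (9) with $a=f^\top U_0$ and $E=\Gamma_c$. It gives $f^\top u(x)=av\le\sum_\ell\theta_\ell\beta_\ell\le b$. ∎

*Proof of Theorem 2:* Identity (9) now gives $F_{i,:}X_1v\le\lambda g_i-\sum_\ell\theta_\ell\mu_{i,\ell}$. The number $F_{i,:}w$ and every entry of $F_{i,:}W_0$ have magnitude at most $h_w\|F_{i,:}\|_1$. Applying the triangle inequality to $v=\sum_\ell\theta_\ell v_\ell+\sum_kQ_k(x)G_{:,k}$ gives
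$$F_{i,:}(w-W_0v)\le h_w\|F_{i,:}\|_1\big(1+\|v\|_1\big)\le\sum_\ell\theta_\ell\mu_{i,\ell}.$$
Add the two bounds and use Lemma 1. ∎
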